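\documentclass[11pt]{article}
\title{Variables Before Effects: The Minimax Sample Size for Sure Screening with Interaction Structures in Normal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\def\qed{\hfill$\diamondsuit$}
\newcommand{\E}{{\rm E}}
\newcommand{\T}{{\cal T}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
A method called sum-aggregated screening is proposed for finding the active variables of a regression when the sample is too small to estimate its interactions. The $p$ explanatory variables are centered normal with an unknown covariance matrix, and the regression function is a polynomial of fixed degree $d$ in at most $s$ of them. Any competing set of variables that misses $k$ active ones is assumed to lose at least $k\theta$ of the explained variance of the normalized response. No hierarchy and no lower bound on individual effects is assumed. For large $s\le\sqrt p$ and $\theta$ below a small multiple of $1/s$, we determine the minimax sample size for sure screening with at most $\sqrt p$ retained variables, up to a factor depending only on $d$. For pairwise interactions it is $\{\log p+(s\log p)^{1/2}\}/\theta$. If $\theta\asymp1/s$, $\log p=s^{o(1)}$, and the error is independent of the variables, then the exponent of $s$ is $3/2$ for $d=2$, $2$ for $d=3$, and $d/2$ for $d\ge4$, although there are of order $s^d$ effects. The exponents are the same without noise. The optimal method uses an exhaustive search. For independent variables, independent errors, $\theta\asymp1/s$, and $d\ge3$, a polynomial-time method needs only $O(s^{d-1}\log p)$ observations.
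\end{abstract}

\section{Introduction}
\label{sec:introduction}

A regression with interactions can have many more effects than variables. Consider $n$ independent observations from
\begin{equation}
\label{eq:pairwise}
y=\beta_0+\sum_{j=1}^p\beta_jx_j+\sum_{j=1}^{p-1}\sum_{k=j+1}^p\beta_{jk}x_jx_k+\epsilon,
\end{equation}
where $p$ may be much larger than $n$. A variable is active if it appears in a term with a nonzero coefficient. With $s$ active variables there can be of order $s^2$ nonzero effects. A variable can therefore be important although each of its effects is tiny.

Zhang~\cite{zhang2024} distinguished effect-based screening, which retains individual terms, from variable-based screening, which retains variables, and argued for the latter. The aggregated correlation sure independence screening (AcorSIS) proposed there ranks the columns ${\bm x}_j$ of the design by
\begin{equation}
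\label{eq:acor}
{\rm acor}({\bm x}_j)=\max_{0\le k\le p,\,k\ne j}|{\rm cor}({\bm x}_j\circ{\bm x}_k,{\bm y})|,
\end{equation}
where ${\bm x}_0={\bm 1}$ and $\circ$ is the elementwise product. Its guarantee requires every important effect to have a detectable correlation with the response. This leaves a basic question open. Is it statistically easier to find the variables than the effects, and how many observations does it take?

We answer the question for normal designs and interactions of every fixed order. Let
\begin{equation}
\label{eq:model}
y=f(x)+\epsilon,\qquad x\sim{\cal N}(0,\Sigma),
\end{equation}
where $\Sigma$ is unknown and $f$ is a polynomial of degree at most $d\ge2$ in at most $s$ variables. Put $L=\log p$. Let $\theta\le1/s$ be a lower bound for the explained variance lost per omitted active variable (Condition~2 below).

Our main result is that, when $\epsilon$ is independent of $x$, the minimax sample size has order
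\begin{equation}
\label{eq:main}
\min\left\{{L+(s^{d-1}L)^{1/2}\over\theta},\ \ {L\over\theta^2}+{(s^{d-2}L)^{1/2}\over\theta}\right\}.
\end{equation}
This holds for large $s\le\sqrt p$ and $\theta\le c/s$, with constants depending only on $d$. Above this order, one procedure recovers the active set exactly for every $\Sigma$. Below it, no list of $\sqrt p$ variables reliably contains the active set, even if $\Sigma={\bf I}$ is known.

Three consequences are easiest to state for $\theta\asymp1/s$ and $L=s^{o(1)}$. First, the variables of~\eqref{eq:pairwise} can be identified from order $s^{3/2}L^{1/2}$ observations, far fewer than the number of effects. Second, the law changes at $d=4$. The exponents of $s$ for $d=2,3,4,5,6,\dots$ are $3/2,2,2,5/2,3,\dots$, because from that degree on the squared response supplies information that lowers the exponent. Third, the exponents remain the same when $\epsilon=0$.

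We add two results on fast methods, both for independent variables and $\theta\asymp1/s$. In a range of $p$ and $s$ specified in Section~\ref{sec:comparison}, the AcorSIS needs order $s^2L$ observations, so aggregation by a maximum does not realize the gain. For $d\ge3$, part of the gain is available in polynomial time. If $d\ge4$, $L\le s^{d-3}$, and $f$ contains only products of distinct variables, then all of it is available in $O(np)$ time.

Sure screening was introduced by Fan and Lv~\cite{fanlv2008}. Interactions have been screened by scanning all pairs~\cite{hallxue2014}, by using heredity~\cite{haozhang2014}, and by using marginal variance information~\cite{fankong2016,jiangliu2014}. Correlations with $y^2$ were also used to learn polynomials with few monomials~\cite{andoni2014}. Our use of $y^2$ comes from these works. Minimax rates for estimating interaction models are given in~\cite{she2018,yeyang2019}. They grow with the number of nonzero effects.

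The closest results on selection concern other models. Linear regression is treated in~\cite{wainwright2009}, and our signal condition is a population form of the identifiability margin of~\cite{guo2020}. Comminges and Dalalyan~\cite{comminges2012} select variables of a smooth function by sums of squared coefficients in Gaussian white noise, and they also treat regression with a known design density. A threshold of the form $L+(ML)^{1/2}$ is known for selecting disjoint groups of $M$ normal means~\cite{butucea2023}. It is also known that the signal of a linear model can be detected or measured with fewer observations than coefficients~\cite{ingster2010,kong2018}. These results suggest the first expression in~\eqref{eq:main}. In our problem the groups overlap and depend on the unknown active set, the design is unknown, and the terms have heavy tails. To our knowledge, the second expression has no counterpart in that literature.

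Section~\ref{sec:method} describes the procedures, and Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:comparison} compares them with effect-based inference. Section~\ref{sec:discussion} discusses what remains open. The proofs are collected in the appendix.

\section{Method}
\label{sec:method}

Section~\ref{subsec:sum} gives the procedure that attains~\eqref{eq:main}. Section~\ref{subsec:fast} discusses its cost and gives a faster one. Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. The norm of a tensor is the Euclidean norm of its entries.

\subsection{Sum-Aggregated Learning for Screening Variables}
\label{subsec:sum}

For disjoint sets $A,B\subseteq\{1,\dots,p\}$ with $|B|\le s$ and $1\le k=|A|\le s$, we test whether $x_A$ adds anything to $x_B$. The test pools all effects that involve $A$. There are many such tests, so both error probabilities must be $O(e^{-t})$, where $t=4kL$.

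Divide the sample into three equal parts. Order the variables in $B\cup A$ with $B$ first. Let $\hat{\bf C}$ be the lower triangular Cholesky factor of their sample second moment matrix in the first part, and put $z=\hat{\bf C}^{-1}x_{B\cup A}$. Thus $z_A$ is an estimated standardized residual of $x_A$ given $x_B$. Arrange the observations of each remaining part in $N=\lfloor n/6\rfloor$ pairs. From a pair $(z,y),(z',y')$ form the tensors
\begin{equation}
\label{eq:W}
W_r=y\,{\rm Re}(z+{\rm i}z')^{\otimes r},\qquad r=0,\dots,d,
\end{equation}
where ${\rm i}^2=-1$. Averaging over $z'$ turns the power in~\eqref{eq:W} into a Hermite tensor for the true covariance of $z$. The Hermite polynomials themselves never have to be estimated.

We need a way to combine such tensors that is stable under heavy tails. Let $U$ and $V$ be random vectors of the same dimension, each computed from a pair. Put $b=\lceil8t\rceil$. Divide the copies of $U$ in the second part into $b$ equal blocks, with means $\bar U_1,\dots,\bar U_b$. Divide the copies of $V$ in the third part into $8b$ equal blocks, with means $\bar V_1,\dots,\bar V_{8b}$. Remainders are discarded. Let ${\cal V}$ consist of all nonzero sums of subsets of $\bar U_1,\dots,\bar U_b$, rescaled to unit length, and define
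\begin{equation}
\label{eq:Lambda}
\Lambda(U,V)=\max_{v\in{\cal V}}\Big|\mathop{\rm median}_{1\le l\le8b}\langle v,\bar V_l\rangle\Big|.
\end{equation}
An empty maximum is zero. This combines the median of means~\cite{lugosi2019} with the idea of producing a list of candidates and checking it on other data~\cite{charikar2017}.

We use three statistics. Let $U_1$ collect the entries of $W_1,\dots,W_d$ whose first index lies in $A$. Let ${\rm tr}_AW_{r+2}$ be the tensor of order $r$ obtained by setting the first two indices equal to $j$ and summing over $j\in A$. Put
$$
U_3=\big(W_r/\sqrt{r!}\big)_{r=0}^{d-2},\qquad V_3=\big({\rm tr}_AW_{r+2}/\sqrt{k\,r!}\big)_{r=0}^{d-2}.
$$
The first and third statistics are $\Lambda_1=\Lambda(U_1,U_1)$ and $\Lambda_3=\Lambda(U_3,V_3)$. The second, $\Lambda_2$, is the absolute value of the median of the $8b$ block means of $y^2(\|z_A\|^2-\|z_A'\|^2)/(2\sqrt k)$ in the third part.

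The statistic $\Lambda_1$ pools order $ks^{d-1}$ effects. The other two come from Gaussian integration by parts. If $z$ is exactly standard normal, $f$ is a function of $z$, and $\epsilon$ is independent of $x$, then
\begin{equation}
\label{eq:identity}
\sum_{j\in A}\E(\partial_jf)^2={1\over2}{\rm cov}(y^2,\|z_A\|^2)-\E\Big(f\sum_{j\in A}\partial_j^2f\Big).
\end{equation}
Hence important variables either change the mean of $y^2$, which $\Lambda_2$ detects, or make the last term large. That term is an inner product in dimension $O(s^{d-2})$ only, and $\Lambda_3$ detects it.

\begin{algorithm}
\caption{\label{alg:main}Sum-aggregated screening}
\begin{algorithmic}[1]
\Statex{{\bf Input}: The data, the degree $d$, and an upper bound $s$ for the number of active variables}
\Statex{{\bf Output}: A variable set $\hat\T$}
\Statex{\it Testing Stage}
\State{For each $(A,B)$ as above, compute $\Lambda_1$. If the error is assumed independent of $x$, also compute $\Lambda_2$ and $\Lambda_3$}
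\State{Reject $B$ if, for some $A$, a computed statistic exceeds $C_*(|A|L/n)^{1/2}$}
\Statex{\it Selection Stage}
\State{Return a smallest $B$ that is not rejected, or $\emptyset$ if there is none}
\end{algorithmic}
\end{algorithm}

The constant $C_*$ in Algorithm~\ref{alg:main} depends only on $d$. The algorithm uses neither $\theta$ nor $\Sigma$.

\subsection{Memory Requirement and Computational Efficiency}
\label{subsec:fast}

Algorithm~\ref{alg:main} takes $np^{O(s)}$ operations, like best subset selection. Its purpose is to establish the statistical limit. When $\Sigma={\bf I}$, identity~\eqref{eq:identity} also gives a polynomial-time method, which we call corrected variance screening.

Split the sample in half, and estimate every expectation below by a median of $\lceil8(d+1)L\rceil$ block means. Put $\eta=C_*(L/n)^{1/2}$. From the first half, estimate $\E\{yh(x)\}$ for each orthonormal Hermite polynomial $h$ of degree at most $d-2$. Keep the estimates whose absolute value exceeds $\eta$, and let $\hat f$ be the resulting polynomial. From the second half, estimate the mean of
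\begin{equation}
\label{eq:score}
{1\over2}y^2(x_j^2-1)-y\{(x_j^2-1)\hat f(x)-2x_j\partial_j\hat f(x)+\partial_j^2\hat f(x)\}
\end{equation}
for every $j$, and retain $j$ if the estimate exceeds $\eta$.

This takes $O(np^{\max(1,d-2)})$ operations, compared with $O(np^d)$ for the extension of~\eqref{eq:acor} to order $d$. On the success event of Theorem~\ref{thm:fast}, $\hat f$ has $O(n)$ terms and the memory is $O(np)$. We call $f$ multilinear if it contains only products of distinct variables, as in~\eqref{eq:pairwise}. In that case we may take $\hat f=0$. The cost is then $O(np)$, and~\eqref{eq:score} is essentially the statistic of~\cite{fankong2016}.

\section{Theoretical Property}
\label{sec:theory}

Let $\T$ be the set of variables on which $f$ depends. For a set $B$, let
$$
\Delta(B)=\E[f(x)-\E\{f(x)\mid x_B\}]^2
$$
be the explained variance that is lost by using only $x_B$. We use the following conditions.

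\smallskip
{\it Condition 1.} Model~\eqref{eq:model} holds with $\Sigma$ positive definite, $\deg f\le d$, $|\T|\le s\le p$, $\E(\epsilon\mid x)=0$, and $\E y^4\le1$.

{\it Condition 2.} For some $\theta\in(0,1/s]$, $\Delta(B)\ge\theta|\T\setminus B|$ whenever $|B|\le|\T|$.

{\it Condition 3.} The error $\epsilon$ is independent of $x$.

{\it Condition 4.} $\Sigma={\bf I}$ and $f$ is multilinear.
\smallskip

The moment bound in Condition 1 fixes the scale. For independent normal errors, $\E y^4$ and $(\E y^2)^2$ are comparable, so $\theta$ is a fraction of the variance of a centered response, up to a constant. If $|\T|=s$, then taking $B=\emptyset$ shows that $\theta\le1/s$ is automatic. Condition 2 makes no assumption on marginal correlations. It has a simple sufficient form.

\begin{lem}
\label{lem:margin}
Assume Condition 1, and suppose that all principal submatrices of $\Sigma$ of order at most $2s$ have eigenvalues at least $\lambda$. Then $\Delta(B)\ge(\lambda/d)\sum_{j\in\T\setminus B}\E(\partial f/\partial x_j)^2$ for $|B|\le s$. In model~\eqref{eq:pairwise}, $\E(\partial f/\partial x_j)^2\ge\beta_j^2+\lambda\sum_{k\ne j}\beta_{jk}^2$, where $\beta_{kj}=\beta_{jk}$.
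\end{lem}

The next lemma is the main tool for the upper bound. It shows that~\eqref{eq:Lambda} behaves like a statistic built from normal data, although only two moments are assumed.

\begin{lem}
\label{lem:list}
Let $U,V\in\mathbb R^M$ have means $\mu,\nu$ and covariance matrices bounded by $K{\bf I}$. Let $t\ge1$, $N\ge8\lceil8t\rceil$, and $\delta=(t/N)^{1/2}$. With probability at least $1-2e^{-t}$,
$$
{|\langle\mu,\nu\rangle|-C\delta\|\nu\|\over\|\mu\|+C\delta+C(M/N)^{1/2}}-C\delta\ \le\ \Lambda(U,V)\ \le\ \|\nu\|+C\delta,
$$
where $C$ depends only on $K$.
\end{lem}

For given $p,s,\theta,d$, let ${\cal M}_1$, ${\cal M}_2$, and ${\cal M}_3$ be the classes of models that satisfy Conditions 1--2, 1--3, and 1--4, respectively. Define
$$
n_1={L+(s^{d-1}L)^{1/2}\over\theta},\qquad
n_2=\min\left\{n_1,\ {L\over\theta^2}+{(s^{d-2}L)^{1/2}\over\theta}\right\},\qquad
n_3=\min\left\{n_1,\ {L\over\theta^2}\right\}.
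$$

\begin{thm}
\label{thm:upper}
(Exact recovery with an unknown covariance matrix). There are constants $C_*$ and $C_0$, depending only on $d$, such that Algorithm~\ref{alg:main} satisfies ${\rm Pr}(\hat\T=\T)\ge1-C/p$ in each of the following cases: (a) the model is in ${\cal M}_1$, only $\Lambda_1$ is used, and $n\ge C_0n_1$; (b) the model is in ${\cal M}_2$, all three statistics are used, and $n\ge C_0n_2$.
\end{thm}

\begin{thm}
\label{thm:fast}
(Exact recovery in polynomial time). Assume Conditions 1--3 and $\Sigma={\bf I}$. For suitable $C_*$ and $C_0$, depending only on $d$, corrected variance screening returns $\T$ with probability at least $1-C/p$ if $n\ge C_0(L/\theta^2+s^{d-2}L/\theta)$. If $f$ is multilinear and $\hat f=0$ is used, then $n\ge C_0L/\theta^2$ suffices.
\end{thm}

\begin{thm}
\label{thm:lower}
(Lower bounds for all screening methods). There are $c>0$ and $s_0$, depending only on $d$, with the following property. Let $s_0\le s\le\sqrt p$, $\theta\le c/s$, $i\in\{1,2,3\}$, and $n\le cn_i$. For every procedure, possibly randomized, that returns a set $\hat{\cal S}$ of at most $\sqrt p$ variables, there is a model in ${\cal M}_i$ with $\Sigma={\bf I}$ for which ${\rm Pr}(\T\subseteq\hat{\cal S})\le1/4$. For $i=2,3$, the error in this model can be taken to be normal, and if also $n\le s^d/(\log s)^{d+2}$, it can instead be taken to be zero.
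\end{thm}

In the range of Theorem~\ref{thm:lower}, the three theorems show that the minimax sample size over ${\cal M}_i$ has order $n_i$ for each $i$. Exact recovery and screening down to $\sqrt p$ variables thus have the same order of difficulty. Over ${\cal M}_1$ and ${\cal M}_2$, not knowing $\Sigma$ costs at most a constant factor.

For $d\le3$ we have $n_1\le2L/\theta^2$, so the three rates agree. For $d\ge4$ they can differ, as Table~\ref{tab:exponents} shows. The first two rows differ only in whether the law of the error may depend on $x$.

\begin{table}[h]
\caption{\label{tab:exponents}Exponent of $s$ in the minimax sample size when $\theta\asymp1/s$ and $L=s^{o(1)}$, in the range of Theorem~\ref{thm:lower}.}
\begin{center}
\begin{tabular}{lcccc}\hline
 & $d=2$ & $d=3$ & $d=4$ & $d\ge5$\\\hline
${\cal M}_1$: possibly heteroscedastic error & $3/2$ & $2$ & $5/2$ & $(d+1)/2$\\
${\cal M}_2$: independent error & $3/2$ & $2$ & $2$ & $d/2$\\
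${\cal M}_3$: also multilinear with $\Sigma={\bf I}$ & $3/2$ & $2$ & $2$ & $2$\\\hline
Number of effects & $2$ & $3$ & $4$ & $d$\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Comparison}
\label{sec:comparison}

At the sample sizes in Table~\ref{tab:exponents}, the effects cannot be estimated. To see this, give the $\binom sd$ interactions of order $d$ independent, identically distributed centered normal coefficients. Even without noise, the data reveal at most $n$ linear combinations of them. If $n=o(s^d)$, then a fraction $1-o(1)$ of their total prior variance remains in the posterior.

We next consider the AcorSIS. Let $m=s-1$ and
\begin{equation}
\label{eq:example}
y={1\over\sqrt m}\sum_{j=1}^mx_j+{1\over m}\sum_{j=1}^mx_jx_s+\epsilon,
\end{equation}
where $x_1,\dots,x_p,\epsilon$ are independent standard normal. After $y$ is multiplied by a constant, this model lies in ${\cal M}_3$ with $d=2$ and $\theta\asymp1/s$.

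\begin{thm}
\label{thm:acor}
(Failure of aggregation by a maximum). In model~\eqref{eq:example}, let $s\to\infty$ with $(\log s)^4=o(L)$, $L\le s^{1/6}$, and $sL\le n=o(s^2L)$. With probability tending to one, ${\rm acor}({\bm x}_s)$ is not among the $\sqrt p$ largest aggregated correlations.
\end{thm}

In the same model, Algorithm~\ref{alg:main} succeeds with $n\asymp s^{3/2}L^{1/2}$. The two sample sizes differ by the factor $(sL)^{1/2}$.

\section{Discussion}
\label{sec:discussion}

The distinction between variables and effects drawn in~\cite{zhang2024} has a precise statistical content. For pairwise interactions under a normal design, a variable that is spread over $s$ effects can be found at a cost of $L+(sL)^{1/2}$ in units of $1/\theta$. For higher orders and independent errors, the squared response removes one more power of $s$ from the dimension of the problem. Theorem~\ref{thm:lower} shows that no other feature of the data removes more.

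Several questions remain. Our constants are not sharp, and the treatment of the unknown covariance uses normality. We do not attain the pairwise rate in polynomial time. For $d=2$, the class ${\cal M}_2$ contains sparse phase retrieval with a flat signal. Statistical query bounds for such single index models suggest a barrier near $s^2$~\cite{wang2019}. We therefore expect a computational gap there, but we do not prove one.

\appendix

\section{Proofs}
\label{sec:proofs}

We use standard facts about polynomials of Gaussian vectors~\cite{janson1997}. Let $g,g'$ be independent standard normal vectors, and let $\phi,\psi$ be polynomials. Hypercontractivity states that $\|\phi(g)\|_q\le(q-1)^{\deg\phi/2}\|\phi(g)\|_2$ for $q\ge2$. For every tensor $V$ of order $r$,
\begin{align}
\E(\phi\psi)&=\sum_{r\ge0}\langle\E\nabla^r\phi,\E\nabla^r\psi\rangle/r!,\label{eq:parseval}\\
\E\{\phi(g)(g+{\rm i}g')^{\otimes r}\}&=\E\nabla^r\phi,\qquad
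\E|\langle V,(g+{\rm i}g')^{\otimes r}\rangle|^2\le2^rr!\|V\|^2.\label{eq:complex}
\end{align}
If $g=(g_B,g_A)$ and $\deg\phi\le d$, then the Hermite expansion gives
\begin{equation}
\label{eq:poincare}
\E\,{\rm var}(\phi\mid g_B)\le\E\|\nabla_A\phi\|^2\le d\,\E\,{\rm var}(\phi\mid g_B).
\end{equation}
We also use the median of means bound. For $N$ independent copies of a variable with variance $\sigma^2$, the median of $b\le N$ block means is within $2\sigma(2b/N)^{1/2}$ of the mean, except with probability $e^{-b/8}$. This follows from the inequalities of Chebyshev and Hoeffding.

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:margin}.} Put $A=\T\setminus B$ and write $x_{B\cup A}={\bf C}g$, where ${\bf C}$ is the Cholesky factor with $B$ first. Then $\nabla_{g_A}f={\bf C}_{AA}^\top\nabla_{x_A}f$. The matrix ${\bf C}_{AA}{\bf C}_{AA}^\top$ is the conditional covariance of $x_A$ given $x_B$, so its eigenvalues are at least $\lambda$. The first claim follows from~\eqref{eq:poincare}. The second follows from $\partial f/\partial x_j=\beta_j+\sum_{k\ne j}\beta_{jk}x_k$. \qed

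\medskip\noindent
{\bf Proof of Lemma~\ref{lem:list}.} Condition on the copies of $U$. The set ${\cal V}$ has at most $2^b$ members. By the median of means bound, except with probability $2^be^{-b}\le e^{-t}$, every median in~\eqref{eq:Lambda} is within $C\delta$ of $\langle v,\nu\rangle$. This proves the upper bound.

For the lower bound we exhibit one good subset of blocks. Put $\xi_l=\bar U_l-\mu$. Its covariance is at most $\sigma^2{\bf I}$, where $\sigma^2=2Kb/N\le C\delta^2$. Visit the blocks in order, and let $S$ be the sum of the $\xi_l$ kept so far. Keep the next block if
$$
|\langle\xi_l,\nu\rangle|\le4\sigma\|\nu\|,\qquad|\langle\xi_l,S\rangle|\le4\sigma\|S\|,\qquad\|\xi_l\|^2\le16M\sigma^2.
$$
Given the past, each requirement fails with probability at most $1/16$. The number $a$ of kept blocks therefore dominates a binomial variable with parameters $b$ and $3/4$. Thus $a\ge b/2$ except with probability $e^{-b/8}\le e^{-t}$.

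Let $\rho$ be the largest value of $\|S\|$ during the process. Each kept block increases $\|S\|^2$ by at most $8\sigma\rho+16M\sigma^2$. Hence $\rho^2\le a(8\sigma\rho+16M\sigma^2)$, and so $\rho\le8a\sigma+4\sigma(aM)^{1/2}$. The average $\bar u$ of the kept $\bar U_l$ satisfies
$$
\|\bar u\|\le\|\mu\|+C\delta+C(M/N)^{1/2},\qquad|\langle\bar u,\nu\rangle|\ge|\langle\mu,\nu\rangle|-C\delta\|\nu\|.
$$
If the last expression is positive, then $\bar u/\|\bar u\|\in{\cal V}$ and the lower bound follows. Otherwise the lower bound is trivial. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:upper}.} In both cases $n\ge C_0L/\theta\ge C_0sL$. We choose $C_*$ first and $C_0$ afterwards. The constants $c$ and $C$ do not depend on either, once $C_0$ is large.

{\it Step 1: reduction to single tests.} Call $(A,B)$ a null pair if $B=\T$. Call it an alternative pair if $|B|\le|\T|$, $B\ne\T$, and $A=\T\setminus B$. There are at most $p^k$ null pairs with $|A|=k$. An alternative pair has $|B\setminus\T|\le k$, so there are at most $s^k(p+1)^k$ of them. If no null pair and every alternative pair leads to a rejection, then $\hat\T=\T$. It suffices to show that each of these tests errs with probability at most $Ce^{-t}=Cp^{-4k}$. Fix such a pair and put $\delta=(kL/n)^{1/2}$. In both cases $\T\subseteq B\cup A$.

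{\it Step 2: the effect of estimating the covariance.} Write $x_{B\cup A}={\bf C}g$ as in the proof of Lemma~\ref{lem:margin}, and regard $f$ as a polynomial in $g$. Let ${\bf G}$ be the matrix of observations of $g$ in the first part, and let ${\bf S}$ be their sample second moment matrix. Then $z={\bf H}g$, where ${\bf H}$ is the inverse Cholesky factor of ${\bf S}$. In particular, ${\bf H}^\top{\bf H}={\bf S}^{-1}$ and
$$
z_A={\bf P}g,\qquad{\bf P}={\bf H}_{AA}[-\Gamma^\top,\ {\bf I}],\qquad\Gamma=({\bf G}_B^\top{\bf G}_B)^{-1}{\bf G}_B^\top{\bf G}_A.
$$
The singular values of an $n'\times q$ standard normal matrix lie within $\sqrt q+\sqrt{2t}$ of $\sqrt{n'}$, except with probability $2e^{-t}$~\cite[Corollary 5.35]{vershynin2012}. On this event,
\begin{equation}
\label{eq:zeta}
\|{\bf H}^\top{\bf H}-{\bf I}\|_{\rm op}\le\zeta:=C(sL/n)^{1/2}\le1/2.
\end{equation}
The same bound holds for ${\bf H}_{AA}^\top{\bf H}_{AA}$, which is a principal submatrix of ${\bf H}^\top{\bf H}$.

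Let $\Omega=\E(\nabla_Bf\,\nabla_Bf^\top)$. Its trace is at most $d$ by~\eqref{eq:poincare}. Given ${\bf G}_B$, the columns of $\Gamma$ are independent ${\cal N}(0,({\bf G}_B^\top{\bf G}_B)^{-1})$. When ${\bf G}_B^\top{\bf G}_B\succeq cn{\bf I}$, as~\eqref{eq:zeta} implies, $\|\Omega^{1/2}\Gamma\|_F$ is a $Cn^{-1/2}$-Lipschitz function of standard normal variables with second moment at most $Ck/n$. Gaussian concentration gives ${\rm tr}(\Gamma^\top\Omega\Gamma)\le C\delta^2$, except with probability $e^{-t}$.

From now on, condition on a first part for which these bounds hold. Define
$$
{\cal E}=\E\|{\bf P}\nabla f\|^2=\E\|{\bf H}_{AA}(\nabla_Af-\Gamma^\top\nabla_Bf)\|^2.
$$
For a null pair, $\nabla_Af=0$. For an alternative pair, $\E\|\nabla_Af\|^2\ge\Delta(B)\ge k\theta$ by~\eqref{eq:poincare}. Therefore
\begin{equation}
\label{eq:gap}
{\cal E}\le C\delta^2\quad\hbox{(null)},\qquad{\cal E}\ge k\theta/4-C\delta^2\ge k\theta/5\quad\hbox{(alternative)}.
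\end{equation}

{\it Step 3: moments of the tensors.} Put $F_r=\E\nabla^rf$. By~\eqref{eq:parseval},
\begin{equation}
\label{eq:energy}
\sum_{r=0}^d{\|F_r\|^2\over r!}\le1,\qquad{\cal E}=\sum_{r=1}^d{\|({\bf P}\otimes{\bf I}^{\otimes(r-1)})F_r\|^2\over(r-1)!}.
\end{equation}
By~\eqref{eq:complex} and $\E(\epsilon\mid x)=0$, we have $\E W_r={\bf H}^{\otimes r}F_r$. The Cauchy--Schwarz inequality, $\E y^4\le1$, hypercontractivity, and~\eqref{eq:complex} give $\E\langle V,W_r\rangle^2\le C\|V\|^2$ for every tensor $V$. Also $\langle V,{\rm tr}_AW_{r+2}\rangle=\langle{\bf I}_A\otimes V,W_{r+2}\rangle$ and $\|{\bf I}_A\otimes V\|^2=k\|V\|^2$. Thus $U_1$, $U_3$, and $V_3$ have covariance matrices bounded by $C{\bf I}$, and Lemma~\ref{lem:list} applies to them. The remaining bounds hold except with probability $Ce^{-t}$.

{\it Step 4: the first statistic.} The vector $U_1$ has dimension at most $Cks^{d-1}$. Its mean $\mu_1$ has components $({\bf P}\otimes{\bf H}^{\otimes(r-1)})F_r$, so $c{\cal E}\le\|\mu_1\|^2\le C{\cal E}$ by~\eqref{eq:zeta} and~\eqref{eq:energy}. For a null pair, Lemma~\ref{lem:list} and~\eqref{eq:gap} give $\Lambda_1\le C\delta$. For an alternative pair, $\|\mu_1\|^2\ge ck\theta\ge cC_0\delta^2$, and the lemma gives
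\begin{equation}
\label{eq:power1}
{\Lambda_1\over\delta}\ge c\min\left\{\Big({n\theta\over L}\Big)^{1/2},\ {n\theta\over(s^{d-1}L)^{1/2}}\right\}-C.
\end{equation}
Take $C_*$ larger than the null bound. If $n\ge C_0n_1$ and $C_0$ is large, then~\eqref{eq:power1} exceeds $C_*$. This proves (a).

{\it Step 5: the other two statistics.} Assume Condition 3 and put ${\bf Q}={\bf P}^\top{\bf P}$. Integrating by parts twice gives ${\rm cov}(y^2,g^\top{\bf Q}g)=\E\,{\rm tr}\{{\bf Q}\nabla^2(f^2)\}$. Hence
\begin{equation}
\label{eq:split}
{\cal E}=\alpha-\gamma,\qquad\alpha={1\over2}{\rm cov}(y^2,\|z_A\|^2),\qquad\gamma=\E\{f\,{\rm tr}({\bf Q}\nabla^2f)\}.
\end{equation}
Let $F_{r+2}[{\bf Q}]$ be the contraction of the first two indices of $F_{r+2}$ with ${\bf Q}$. By~\eqref{eq:parseval},
$$
\gamma=\sum_{r=0}^{d-2}\langle F_r,F_{r+2}[{\bf Q}]\rangle/r!.
$$
The contraction is a sum of $k$ slices of $({\bf P}\otimes{\bf P}\otimes{\bf I}^{\otimes r})F_{r+2}$. Thus~\eqref{eq:zeta} and~\eqref{eq:energy} give $\|F_{r+2}[{\bf Q}]\|\le C(k{\cal E})^{1/2}$ and $|\gamma|\le C(k{\cal E})^{1/2}$. The means $\mu_3$ and $\nu_3$ of $U_3$ and $V_3$ have components ${\bf H}^{\otimes r}F_r/\sqrt{r!}$ and ${\bf H}^{\otimes r}F_{r+2}[{\bf Q}]/\sqrt{k\,r!}$. By~\eqref{eq:zeta},
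\begin{equation}
\label{eq:means}
\|\mu_3\|\le C,\qquad\|\nu_3\|\le C{\cal E}^{1/2},\qquad|\langle\mu_3,\nu_3\rangle-\gamma/\sqrt k|\le C\zeta{\cal E}^{1/2}.
\end{equation}

The variable $\|z_A\|^2-\|z_A'\|^2$ is a centered quadratic polynomial with variance at most $Ck$. Moreover, $y^4\le8f^4+8\epsilon^4$ and $\E\epsilon^4\le16$. Independence of $\epsilon$ and hypercontractivity show that the variable defining $\Lambda_2$ has variance at most $C$. Its mean is $\alpha/\sqrt k$. Hence $\Lambda_2$ is within $C\delta$ of $|\alpha|/\sqrt k$.

For a null pair, $|\alpha|\le{\cal E}+|\gamma|\le C\sqrt k\,\delta$ and $\|\nu_3\|\le C\delta$. Thus $\Lambda_2,\Lambda_3\le C\delta$, and we take $C_*$ larger than this constant too. Together with Step 4, this proves (b) when $n_2=n_1$.

It remains to treat an alternative pair when $n\ge C_0\{L/\theta^2+(s^{d-2}L)^{1/2}/\theta\}$. By~\eqref{eq:split}, either $\alpha\ge{\cal E}/2$ or $|\gamma|\ge{\cal E}/2$. In the first case, $\Lambda_2/\delta\ge c\theta(n/L)^{1/2}-C$. In the second case, note that
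$$
\delta^2+\zeta^2\le CsL/n\le C\theta/C_0\le C{\cal E}/(C_0k).
$$
For large $C_0$, \eqref{eq:means} then gives $|\langle\mu_3,\nu_3\rangle|-C\delta\|\nu_3\|\ge{\cal E}/(4\sqrt k)\ge\sqrt k\,\theta/20$. The dimension of $U_3$ is at most $Cs^{d-2}$, so Lemma~\ref{lem:list} yields
$$
{\Lambda_3\over\delta}\ge c\min\left\{\theta\Big({n\over L}\Big)^{1/2},\ {n\theta\over(s^{d-2}L)^{1/2}}\right\}-C.
$$
In either case the pair leads to a rejection when $C_0$ is large. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:fast}.} Let $f_0$ be the projection of $f$ on the polynomials of degree at most $d-2$. Each $yh(x)$ has variance at most $C$. For large $C_*$, all estimated coefficients are within $\eta$ of their targets, except with probability $C/p$. On this event, $\hat f$ contains only terms of $f_0$, and each of the at most $Cs^{d-2}$ coefficients of $f_0$ has error at most $2\eta$. Thus, for large $C_0$,
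$$
\|\hat f-f_0\|_2^2\le Cs^{d-2}\eta^2\le\theta/(4d),\qquad\|\hat f\|_2\le2.
$$

Condition on $\hat f$ and put $I_j=\E(\partial_jf)^2$. Since $\partial_j^2f$ has degree at most $d-2$, integration by parts shows that~\eqref{eq:score} has mean $I_j+\E\{(f_0-\hat f)\partial_j^2f\}$. This is zero for $j\notin\T$. For $j\in\T$, \eqref{eq:poincare} gives $I_j\ge\Delta(\T\setminus\{j\})\ge\theta$ and $\E(\partial_j^2f)^2\le dI_j$, so the mean is at least $I_j/2\ge\theta/2$. The variance is at most $C$ by hypercontractivity and Condition 3. Hence all $p$ estimates are within $\eta$ of their means, except with probability $C/p$. The conclusion follows because $2\eta<\theta/2$ for large $C_0$. If $f$ is multilinear, then $\partial_j^2f=0$ and the first step is unnecessary. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:lower}.} We construct four priors. In each, the first $m=s-1$ variables are active and one further active variable is hidden.

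{\it Step 1: the priors.} Let $u=(x_1,\dots,x_m)$ and let $J$ be uniform on $\{s,\dots,p\}$. Put $\vartheta=C_1\theta$ and $\tau=\sqrt\vartheta\,x_J$. The constant $C_1$ is chosen below, and we take $c\le1/C_1$, so that $\vartheta\le1/s$. Let
$$
y=\lambda\Big\{\sqrt\vartheta\sum_{j=1}^m\psi(u_j)+F(u,\tau)+\epsilon_0\Big\},
$$
where $\lambda>0$ is a constant. Unless stated otherwise, $\psi(v)=v$ and $\epsilon_0$ is an independent standard normal variable.

{\it Prior (i).} Take $F=\tau G_0$ with $G_0=1$.

{\it Prior (ii).} Take $F=\tau G_0(u)$, where $G_0$ is a linear combination of the $M=\binom m{d-1}$ products of $d-1$ distinct coordinates, with independent ${\cal N}(0,1/M)$ coefficients. Let $k_0(u,u')$ be its covariance function.

{\it Prior (iii).} Take $F$ as in (ii), but let $\epsilon_0$, given $x$, be centered normal with variance $2-\min\{1,\tau^2k_0(u,u)\}$.

{\it Prior (iv).} Put $\kappa(u,u')=u^\top u'/m$ and $R=\kappa(u,u)$. Let ${\cal R}=\{1,2,4,\dots,r_*\}$, where $r_*$ is the largest power of two not exceeding $d/2$. Let $G_0$ and $G_r$, $r\in{\cal R}$, be independent centered Gaussian random homogeneous polynomials with covariance functions $\kappa^{d-1}$ and $\kappa^{d-2r}$. With $a_1=1/2$ and $a_{2r}=a_r^2/2$, take
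\begin{equation}
\label{eq:prior}
F=\tau G_0(u)+\sum_{r\in{\cal R}}(R^r-a_r\tau^{2r})G_r(u).
\end{equation}
This polynomial has degree $d$. If $d$ is odd, use $\psi(v)=(v^2-1)/\sqrt2$ in this prior. The purpose of~\eqref{eq:prior} is that its prior variance at a point telescopes:
\begin{align}
{\rm var}\,F(u,\tau)&=\tau^2R^{d-1}+\sum_{r\in{\cal R}}\big(R^d-2a_r\tau^{2r}R^{d-r}+a_r^2\tau^{4r}R^{d-2r}\big)\nonumber\\
&=|{\cal R}|R^d+a_{r_*}^2\tau^{4r_*}R^{d-2r_*}.\label{eq:telescope}
\end{align}
Thus it hardly depends on the hidden variable.

{\it Step 2: membership in the classes.} In each prior, the prior mean of $\E y^4$ is at most $C\lambda^4$, uniformly in $\vartheta\le1/s$. Fix $\lambda$ so that $\E y^4\le1$ with prior probability at least $0.95$.

In (ii)--(iv), $\|G_0\|_2^2$ is a sum of independent $\chi_1^2$ variables with nonnegative weights whose total is at least one. Hence $\E\exp(-h\|G_0\|_2^2)\le(1+2h)^{-1/2}$ for $h>0$. It follows that $\|G_0\|_2^2\ge c_1$ with probability at least $0.95$, for an absolute constant $c_1\le1$.

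The polynomial $F$ is orthogonal to every $\psi(u_j)$, by parity in $x_J$ or in $u$. Its part that is odd in $x_J$ is $\tau G_0$. Since $\Delta(B)$ is the sum of the squared Hermite coefficients of the terms that involve a variable outside $B$, we get $\Delta(B)\ge\lambda^2c_1\vartheta|\T\setminus B|$, with $\T=\{1,\dots,m,J\}$. Take $C_1=1/(\lambda^2c_1)$. With prior probability at least $0.9$, the model then lies in ${\cal M}_3$ for (i) and (ii), in ${\cal M}_1$ for (iii), and in ${\cal M}_2$ for (iv).

{\it Step 3: an information bound.} Let $P$ be the joint law of $J$ and the data. Let $Q$ be a law under which $J$ is uniform and independent of the data. Then $Q(J\in\hat{\cal S})\le\sqrt p/(p-m)\le p^{-1/3}$. The data processing inequality gives
\begin{equation}
\label{eq:fano}
P(J\in\hat{\cal S})\le3\{{\rm KL}(P,Q)+\log2\}/L.
\end{equation}
If ${\rm KL}(P,Q)\le L/30$ and $s_0$ is large, this is at most $0.2$. Some model in the class then has success probability at most $0.2/0.9<1/4$.

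Under $Q$ we keep the law of the design and let the responses depend only on the observations of $u$. For (i), deleting $F$ gives ${\rm KL}(P,Q)=n\vartheta/2$. This proves the bound for $n\le cL/\theta$.

In the other priors, given the design and $J$, the vector ${\bm y}/\lambda$ is normal. Its mean does not depend on $J$, and its covariance satisfies ${\bf K}_J\succeq{\bf I}$. Under $Q$, use the same mean and a covariance ${\bf K}_0\succeq{\bf I}$. Put ${\bf D}={\bf K}_J-{\bf K}_0$. Bounding the divergence by its symmetrized version gives
\begin{equation}
\label{eq:kl}
{\rm KL}(P,Q)\le{1\over2}\E\,{\rm tr}({\bf K}_0^{-1}{\bf D}{\bf K}_J^{-1}{\bf D})\le{1\over2}\big(n\E D_{11}^2+n^2\E D_{12}^2\big).
\end{equation}

{\it Step 4: the three calculations.} For (ii), take ${\bf K}_0={\bf I}$. Then $\E D_{11}^2\le C\vartheta^2$ and $\E D_{12}^2=\vartheta^2/M$. This proves the bound for
$$
n\le c\min\{L/\theta^2,\ (s^{d-1}L)^{1/2}/\theta\}.
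$$

For (iii), take ${\bf K}_0=2{\bf I}$. The off-diagonal entries are unchanged, while $D_{11}=\{\tau^2k_0(u,u)-1\}_+\le\{\tau^2k_0(u,u)\}^d$. Thus $\E D_{11}^2\le C\vartheta^{2d}$. Since $\vartheta\le1/s$, this proves the bound for $n\le c(s^{d-1}L)^{1/2}/\theta$.

For (iv), let ${\bf K}_0$ be the covariance obtained by setting $\tau=0$. By~\eqref{eq:telescope} and $4r_*>d$, we have $\E D_{11}^2\le C\vartheta^d$. For independent $u,u'$, every fixed $L^q$ norm of $\kappa(u,u')$ is $O(m^{-1/2})$, and those of $R$ and $x_J$ are $O(1)$. H\"older's inequality and $\vartheta m\le1$ give
$$
\E D_{12}^2\le C\Big\{\vartheta^2m^{-(d-1)}+\sum_{r\in{\cal R}}\vartheta^{2r}m^{-(d-2r)}\Big\}\le C\vartheta^2m^{-(d-2)}.
$$
This proves the bound for $n\le c(s^{d-2}L)^{1/2}/\theta$.

Now use ${\cal M}_3\subseteq{\cal M}_2\subseteq{\cal M}_1$, and the fact that a sum of three terms is at most three times the largest. Priors (i) and (ii) give $n_3$, priors (i) and (iii) give $n_1$, and priors (i), (ii), and (iv) give $n_2$.

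{\it Step 5: removing the noise.} Take $d$ disjoint groups $u^{(1)},\dots,u^{(d)}$ of $m_0=\lfloor m/d\rfloor$ coordinates. In (i), (ii), and (iv), replace $\epsilon_0$ by an independent centered Gaussian random polynomial $h(u)$ with covariance function $\prod_{l=1}^d(u^{(l)\top}u'^{(l)}/m_0)$. It is multilinear, homogeneous of degree $d$, and orthogonal to each $\psi(u_j)$. Step 2 is therefore unaffected, and the model has no noise.

We use~\cite[Theorem 5.62]{vershynin2012}. If a $q\times n$ matrix ${\bf A}$, $q\ge n$, has independent isotropic columns $A_i$ of length $\sqrt q$, then
$$
\E\|q^{-1}{\bf A}^\top{\bf A}-{\bf I}\|_{\rm op}\le C\Big({w\log n\over q}\Big)^{1/2},\qquad w={1\over q}\E\max_i\sum_{i'\ne i}\langle A_i,A_{i'}\rangle^2.
$$
Apply it with $q=m_0^d$ and $A_i=\bigotimes_l\sqrt{m_0}\,u_i^{(l)}/\|u_i^{(l)}\|$. The sub-Gaussian tail of a coordinate of a uniform unit vector gives $w\le Cn(\log s)^d$. For $n\le s^d/(\log s)^{d+2}$, the displayed bound is $O\{(\log s)^{-1/2}\}$. Also, with probability tending to one, $\|u_i^{(l)}\|^2\ge m_0/2$ for all $i$ and $l$.

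Thus, for large $s_0$, the covariance matrix of $(h(u_i))_{i\le n}$ is at least $c{\bf I}$ on an event of probability at least $0.99$ that depends only on the $u_i$. On this event it replaces the noise covariance ${\bf I}$ in Steps 3 and 4, at the cost of a constant factor in the divergences. Applying~\eqref{eq:fano} conditionally on the $u_i$ and averaging gives $P(J\in\hat{\cal S})\le0.21$. Since $0.21/0.9<1/4$, the proof is complete. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:acor}.} By hypercontractivity, a Gaussian polynomial of degree $r\le6$ deviates from its mean by more than $Ct^{r/2}$ standard deviations with probability at most $e^{-t}$, for $t\ge1$. Apply this with $t=3L$ to the $O(p^2)$ sample moments that occur below. Since $n\ge L^7$, all of them are within $O(L^3/\sqrt n)=o(1)$ of their expectations, with probability tending to one.

Put $\sigma_y^2={\rm var}(y)$ and ${\bm w}_k=({\bm y}-\bar y{\bm 1})\circ{\bm x}_k/(\sigma_y\sqrt n)$. It follows that, uniformly over $k\ge s$, the ${\bm w}_k$ have lengths $1+o(1)$ and pairwise inner products $o(1)$. Uniformly over $k\ge s$ and $j\ne k$,
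$$
\sqrt n\,{\rm cor}({\bm x}_j\circ{\bm x}_k,{\bm y})=\{1+o(1)\}\,{\bm x}_j^\top{\bm w}_k.
$$

Consider variable $s$. For $j>s$, ${\bm x}_j^\top{\bm w}_s$ is centered normal given ${\bm w}_s$, so the largest absolute value is at most $\{2+o_P(1)\}^{1/2}L^{1/2}$. For $0\le j<s$, we have $|\E(yx_jx_s)|\le1/m$. The tail bound with $r=4$ gives
$$
\max_{0\le j<s}|{\bm x}_j^\top{\bm w}_s|\le\sqrt n/m+O_P(\log^2s)=o_P(L^{1/2}).
$$
Hence $\sqrt n\,{\rm acor}({\bm x}_s)\le(2.1L)^{1/2}$ with probability tending to one.

Split the inactive variables into halves ${\cal I}_1$ and ${\cal I}_2$. Condition on ${\bm y}$ and the columns in ${\cal I}_2$. With probability tending to one, the unit vectors ${\bm w}_k/\|{\bm w}_k\|$, $k\in{\cal I}_2$, have inner products at most $0.01$. For $j\in{\cal I}_1$, the variables $Y_j=\max_{k\in{\cal I}_2}{\bm x}_j^\top{\bm w}_k/\|{\bm w}_k\|$ are conditionally independent. Slepian's inequality, applied against normal variables with common correlation $0.01$, gives
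$$
{\rm Pr}\{Y_j>(2.5L)^{1/2}\}\ge{1\over2}{\rm Pr}\Big\{\max_{k\in{\cal I}_2}Z_k>(2.5L/0.99)^{1/2}\Big\}\ge p^{-0.3}
$$
for large $p$, where the $Z_k$ are independent standard normal. Thus, with probability tending to one, more than $\sqrt p$ inactive variables have $\sqrt n\,{\rm acor}({\bm x}_j)>(2.4L)^{1/2}$. \qed

\end{document}
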